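# No Worse than the Worst Blind Spot: A Sharp Bound on What Totally Positive Errors Cost a Team

Claude

*Autonomous unpublished manuscript*

## Abstract

Teams that act on inferred beliefs are often evaluated as if their errors were independent. Beaumaster and Schrater showed that deciding deployment exactly, for every module, takes joint error rates up to the highest order at which wrong beliefs interact. We show that a guarantee takes much less when errors are totally positive (MTP₂), or more generally stay associated after conditioning on any set of errors.

Say that a task has *redundancy* at most $k$ if its loss is a nonnegative sum of units, each lost when one of a list of sets of at most $k$ beliefs is entirely wrong. For such modules and tasks, the expected loss is at most $K_k$ times the loss under independent errors with the same accuracies. Here $K_k$ is the largest factor by which independence understates a joint error rate of order at most $k$. The factor is attained for every such module, and there is no further dependence on team size, error load or interaction order.

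In three cases we also find the best single accuracy that can be substituted into a test calibrated on independent errors: redundancy two, errors caused by missing shared evidence, and exchangeable clones. Whether this substitution works for all totally positive modules at redundancy three and above remains open.

## 1 Introduction

A designer who knows how accurate each agent is can simulate a team by injecting errors independently. Real agents share models and evidence, so they fail together, and the simulation can be far too optimistic. Beaumaster and Schrater [1] found that three copies of a language model misread the same teammate 3.5 to 18.6 times as often as independence predicts. Before deploying, the designer needs to know how much worse the whole task can get.

The answer in [1] is discouraging. If errors interact at order $d$, a rule that decides correctly for every module needs error rates of order $d$. That order is large even in simple tasks. A game that is lost when any of twenty separate three-member votes goes wrong has interactions of order sixty. The Blind-Spot Gate of [1] stops at order two. Its authors note that it gives no bound, and they leave open the case of modules that make many errors at once.

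We argue that the order needed for a *bound* is set by redundancy: the number of beliefs in a minimal way of failing. The twenty votes have redundancy two. Under total positivity, which [1] reports for the observers of each teammate, their pairwise rates already give a guarantee. More generally, dependence inflates the loss of a task of redundancy $k$ by no more than it inflates the failure rate of the worst group of $k$ beliefs.

**Contributions.** (1) A comparison inequality that gives the exact worst-case price of dependence at every redundancy, and a gate that is a bound (§4). (2) A second bound, from a replay with independent inputs, and the best certifiable accuracy in three cases (§5). (3) Examples showing that positivity cannot be dropped and that no fixed order of error rates determines the loss itself (§6). Table 1 gives the hypotheses.

**Table 1.** Scope of the results.

| claim | modules | tasks |
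|---|---|---|
| Loss is at most $K_k$ times the independent loss (Corollary 1) | conditionally associated | redundancy at most $k$ |
| The same bound (Proposition 1) | associated | sums of votes with thresholds at most $k$ |
| Loss is at most that of a threshold replay (Theorem 2) | conditionally associated | any unit |
| One corrected accuracy certifies (Corollary 2) | conditionally associated | redundancy at most 2 |
| One corrected accuracy certifies (Corollary 2) | shared evidence, or clones | any redundancy |

## 2 Related work

**Certifying correlated agents.** Besides [1], Bhardwaj et al. [2] bound reliability by optimizing over all laws consistent with measured moments. Chen [3] shows that pairwise correlations do not determine how often all models fail. Li [4] uses association to sign the effect of dependence on unions and intersections of failures. We bound the size of the effect for arbitrarily overlapping ways of failing.

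**Reliability under positive dependence.** Association makes independence the worst case for a series system, and gives the minimal-cut bound, which treats distinct cuts as independent [5]. The first fact is our case $k=1$. The second is loose when cuts overlap, and Theorem 2 improves it. Glaz and Johnson [6] sharpen series bounds under MTP₂. The comparison theorems of McDiarmid [7] and Kuulasmaa [8] cover cuts that take at most one variable from each dependent group.

**Comparison with independent errors.** Liggett and Steif [9] characterize domination by product measures for stationary downward FKG laws on $\mathbb Z^d$ and for finite exchangeable FKG laws. Their criteria use rates of unbounded order, or of order equal to the number of variables. The spread lemma [10] needs no positivity, but inflates the error rate by a factor of order $\log k$. Our comparisons lose no constant.

**Tools.** Replacing variables one at a time follows Christofides and Vaggelatou [11], and Theorem 1 resembles the Gaussian comparisons of Slepian and Kahane. Adding independent noise before comparing appears in [12, 13]. The thresholds of Theorem 2 are Aumann–Shapley shares [14], and Theorem 3(a) compares pivotal derivatives as in [15]. The step we add is to reweight every cut separately at each replacement.

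## 3 Redundancy and positive dependence

**Setup.** We follow [1]. There are $P$ beliefs, $X\subseteq[P]$ is the set of wrong ones, and $\varepsilon_i=\mathbf 1[i\in X]$. A module is a law $\mu$ of $X$. Its error rates are $m(S)=\mu(S\subseteq X)$, and we write $m_i=m(\{i\})$. We discard beliefs that are never wrong, so $m_i>0$.

For $q\in(0,1]^P$, let $\nu_q$ be the law of independent errors with rates $q_i$, and put $q^S=\prod_{i\in S}q_i$. The module's independent version is $\nu=\nu_{(m_1,\dots,m_P)}$. The benefit of acting is $\bar B(X)$, and the loss is $L(X)=\bar B(\emptyset)-\bar B(X)$.

**Tasks.** A *unit* is a family $\mathcal C$ of nonempty sets of beliefs, called *cuts*. It is *lost* when $X$ contains a cut. A task has *redundancy at most $k$* if

$$L(X)=\sum_u w_u\,\mathbf 1[\text{unit }u\text{ is lost}],\qquad w_u\ge0,$$

and every cut has at most $k$ beliefs. Cuts may overlap in any way.

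A series unit has redundancy 1. A parallel unit has a single cut. A vote that is lost when $r$ of its members are wrong has redundancy $r$. Every non-decreasing loss has redundancy at most $P$, by decomposition into level sets. We assume neither supermodularity nor submodularity.

**Modules.** A law is *associated* if any two non-decreasing functions have nonnegative covariance. Call $\mu$ *conditionally associated* if $\mu(\cdot\mid S\subseteq X)$ is associated for every $S$. Association gives $m(S)\ge\prod_{i\in S}m_i>0$, so these conditional laws exist. This is the downward FKG property of [9], applied to the set of right beliefs.

An MTP₂ law is one with $\mu(x\cup y)\mu(x\cap y)\ge\mu(x)\mu(y)$ for all patterns $x,y$. Such laws are associated by the FKG inequality [16], and remain MTP₂ under this conditioning. They are therefore conditionally associated. They include *clones*, whose errors are independent with a common probability given the difficulty of the item [9].

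## 4 The price of dependence

Throughout, a maximum over no sets is zero.

**Theorem 1 (Comparison with independent errors).** *Let $\mu$ be conditionally associated, let $0<q_i\le m_i$ for all $i$, and let $Y\sim\nu_q$. For any family $\mathcal C$ and any numbers $c_T\ge0$,*

$$\mathbb E\max_{T\in\mathcal C,\;T\subseteq X}\frac{c_T}{m(T)}\;\le\;\mathbb E\max_{T\in\mathcal C,\;T\subseteq Y}\frac{c_T}{q^T}.$$

*In particular, taking $c_T=m(T)$,*

$$\mu(\text{the unit is lost})\;\le\;\mathbb E\max_{T\in\mathcal C,\;T\subseteq Y}\frac{m(T)}{q^T}.\tag{1}$$

*Proof.* Take $X$ and $Y$ independent. For $0\le j\le P$, set

$$X^j=(X\cap[j])\cup(Y\setminus[j]),\qquad M_j(T)=m(T\cap[j])\,q^{T\setminus[j]},\qquad \Phi_j=\mathbb E\max_{T\subseteq X^j}\frac{c_T}{M_j(T)}.$$

The claim is $\Phi_P\le\Phi_0$, so it suffices to show $\Phi_j\le\Phi_{j-1}$. Condition on $Y\setminus[j]$ and keep only the cuts with $T\setminus[j]\subseteq Y$. All expectations below, including $\Phi_j$ and $\Phi_{j-1}$, are under this conditioning.

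Write $v_T=c_T/M_j(T)$ and $T^-=T\cap[j-1]$. Cuts without $j$ have the same weight in both quantities. Their contribution

$$G=\max\{v_T:\ j\notin T,\ T^-\subseteq X\}$$

is nonnegative and non-decreasing in $X$.

For a cut containing $j$, let $p_T=\mu(j\in X\mid T^-\subseteq X)$. Its weight in $\Phi_{j-1}$ is $v_Tp_T/q_j$. Association gives $p_T\ge m_j\ge q_j$.

List the cuts containing $j$ in non-increasing order of $v_T$. Let $E_T$ be the event that $T$ is the first in the list with $T^-\subseteq X$. Then

$$\Phi_j=\mathbb EG+\sum_{T\ni j}\mathbb E\big[\varepsilon_j\,\mathbf 1_{E_T}(v_T-G)_+\big].$$

Given $T^-\subseteq X$, the event $E_T$ says only that no earlier cut qualifies. So $\mathbf 1_{E_T}(v_T-G)_+$ is non-increasing there, and conditional association gives

$$\Phi_j\le\mathbb EG+\sum_{T\ni j}\mathbb E\big[\mathbf 1_{E_T}(p_Tv_T-p_TG)_+\big].$$

In $\Phi_{j-1}$, belief $j$ is wrong independently with probability $q_j$. When it is wrong and $E_T$ holds, the cut $T$ is available in the maximum. Hence

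$$\Phi_{j-1}\ge\mathbb EG+\sum_{T\ni j}\mathbb E\big[\mathbf 1_{E_T}(p_Tv_T-q_jG)_+\big].$$

Since $q_j\le p_T$ and $G\ge0$, the second sum is at least the first. ∎

Define the module's *worst blind spot of order $k$* by

$$K_k=\max_{1\le|S|\le k}\frac{m(S)}{\prod_{i\in S}m_i}.$$

**Corollary 1 (Parallel units are the worst case).** *Let $\mu$ be conditionally associated. Every task of redundancy at most $k$ satisfies*

$$\mathbb E_\mu L\le K_k\,\mathbb E_\nu L,$$

*and some parallel unit of at most $k$ beliefs attains equality. In particular, acting is beneficial whenever $K_k\,\mathbb E_\nu L<\bar B(\emptyset)$.*

*Proof.* Apply (1) with $q_i=m_i$ to each unit and sum. For equality, take the single cut $S$ that attains $K_k$. ∎

If $\mu$ is MTP₂ and no belief is always wrong, the same argument applies to the right beliefs. Dependence then raises a unit's probability of *success* by no more than it raises that of one of its minimal saving sets being entirely right. The parallel and series units used as examples in [1] are thus extremal in both directions.

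**A gate that is a bound.** Inequality (1) is also a procedure. Inject independent errors. Whenever a unit is lost, charge it the largest ratio $m(T)/q^T$ among the cuts that occurred. The expected total charge bounds the module's expected loss. With $q_i=m_i$ it is exact for independent modules and for parallel units.

Confidence bounds fit directly: use lower bounds on the $m_i$ as the $q_i$, and upper bounds in place of the $m(T)$. No condition on the error load is needed. By contrast, on a unit whose cuts all have three beliefs, a second-order expansion predicts zero loss for every module.

For the task model of Proposition 2 in [1], plain association suffices. There the loss is a sum of non-decreasing functions of error counts, and hence a nonnegative sum of votes.

**Proposition 1 (Votes).** *Let $\mu$ be associated. Suppose a unit can be decided by inspecting beliefs adaptively, seeing at most $k$ wrong ones whenever it is lost. Then $\mu(\text{lost})\le K_k\,\nu(\text{lost})$. This includes every vote with threshold at most $k$.*

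*Proof.* Put $q_i=m_i$. For an increasing event $A$ with a decision tree, let $Q(Y)$ be the set of wrong beliefs the tree sees on input $Y$. We show by induction on the tree that, for any set $S$ of beliefs it does not inspect,

$$\mu(S\subseteq X,\,A)\le\mathbb E_\nu\big[\mathbf 1_A(Y)\,m(S\cup Q(Y))/q^{Q(Y)}\big].$$

A leaf gives equality. Otherwise let $j$ be inspected first, let $A_0\subseteq A_1$ be the two restrictions of $A$, and put $S'=S\cup\{j\}$. By association,

$$\begin{aligned}\mu(S\subseteq X,A)&=\mu(S\subseteq X,A_0)-\mu(S'\subseteq X,A_0)+\mu(S'\subseteq X,A_1)\\&\le(1-q_j)\,\mu(S\subseteq X,A_0)+\mu(S'\subseteq X,A_1).\end{aligned}$$

The induction hypothesis for the two subtrees gives the claim. Now take $S=\emptyset$. ∎

## 5 Certified accuracy

The factor $K_k$ is wasteful when a unit is lost often, since the bound can then exceed one. A second certificate puts the dependence into the injected error rates instead.

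A *schedule* is a continuous, coordinatewise non-decreasing path $s(t)$ from $(0,\dots,0)$ to $(1,\dots,1)$. For a cut $T$ and $j\in T$, define

$$Z_T(s)=\mathbb E_\mu\prod_{i\in T}\big(s_i+(1-s_i)\varepsilon_i\big),\qquad \theta_{T,j}=\exp\Big(-\int\partial_j\log Z_T(s(t))\,ds_j(t)\Big).$$

These thresholds depend only on the rates $m(S)$ with $S\subseteq T$. Since $Z_T$ rises from $m(T)$ to $1$, they satisfy $\prod_{j\in T}\theta_{T,j}=m(T)$. Raising $s_P$ first, then $s_{P-1}$, and so on gives the conditional rates $\theta_{T,j}=m(T\cap[j])/m(T\cap[j-1])$.

**Theorem 2 (Threshold replay).** *Let $\mu$ be conditionally associated, and let $U_1,\dots,U_P$ be independent and uniform on $[0,1]$. For every unit and every schedule,*

$$\mu(\text{lost})\le\Pr\big[\text{some cut }T\text{ has }U_j\le\theta_{T,j}\text{ for all }j\in T\big].$$

*Proof sketch.* Gradually add independent errors until every belief is wrong, while lowering each cut's thresholds so that its own probability stays fixed. Conditional association shows that the probability of the union cannot fall. Appendix A gives the full proof. ∎

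The replay is exact for independent errors and for a single cut. Its cut events are decreasing in $U$, and independent variables are associated, so it never exceeds the minimal-cut bound $1-\prod_T(1-m(T))$. The gap can be large. With cuts $\{1,j\}$, $j\ge2$, and independent errors at rate $q$, the replay gives at most $q$, while the minimal-cut bound tends to one as $P$ grows.

We now ask when one error rate per belief can replace the thresholds. A *shared-evidence* module has finitely many independent clues. Clue $c$ arrives with probability $1-e^{-\lambda_c}$ and corrects a set $R_c$ of beliefs. A belief is wrong exactly when none of its clues arrives, so

$$m(S)=\exp\Big(-\sum_{c:\,R_c\cap S\ne\emptyset}\lambda_c\Big).\tag{2}$$

This is the Marshall–Olkin model [17] with corrections as the shocks. It includes independent errors and public beliefs, and its clues may overlap arbitrarily.

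**Theorem 3 (Independent errors as a safe surrogate).** *Let $q\in(0,1]^P$ satisfy $m(S)\le q^S$ for every subset $S$ of every cut of a unit. Suppose the beliefs split into one or more independent groups, each of one of these kinds:*

*(a) a shared-evidence module;*

*(b) conditionally associated, with at most two of its beliefs in any cut;*

*(c) conditionally associated and exchangeable, with $q_i$ constant on the group.*

*Then $\mu(\text{lost})\le\nu_q(\text{lost})$.*

*Proof sketch.* For (a), exchange the clues continuously for private ones. Private clues matter only on the intersection of all cuts that have occurred, and the hypothesis says that the real clues hit this set at least as fast. For (b), an explicit schedule brings all thresholds of Theorem 2 below $q$ at once. Case (c) follows by symmetry. Appendix B gives the full proof. ∎

Let $B^\perp(a)$ be the expected benefit under independent errors at accuracy $a$, and define

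$$a_k=1-\max_{1\le|S|\le k}m(S)^{1/|S|}.$$

**Corollary 2 (The accuracy a module can be certified at).** *Suppose that $\mu$ consists of independent groups, each a shared-evidence module or a set of clones, or that $\mu$ is conditionally associated and $k\le2$. Then every task of redundancy at most $k$ satisfies*

$$\mathbb E_\mu\bar B\ge B^\perp(a_k).$$

*No accuracy above $a_k$ has this property.*

*Proof.* Apply Theorem 3 to each unit with $q_i=1-a_k$. If $a>a_k$, the parallel unit on a maximizing set $S$ is lost with probability $m(S)>(1-a)^{|S|}$. ∎

For these modules, an accuracy threshold calibrated on independent errors becomes safe once $a_k$ replaces measured accuracy. Consider $n$ clones with error rate $q$ and effective number $n_{\mathrm{eff}}$ in the sense of [1]. Their corrected error rate is $1-a_n=q^{\,n_{\mathrm{eff}}/n}$. Three clones that are all wrong 9% of the time are certified at accuracy $1-0.09^{1/3}\approx0.55$.

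## 6 What the rates cannot do

**Proposition 2 (Limits).**

*(a) Without positivity, $\mu(\text{lost})/\nu(\text{lost})$ can be exponentially large in the redundancy $k$ although $K_k=1$.*

*(b) Association alone does not suffice in Theorem 2 or in Theorem 3(b, c).*

*(c) For every $k$ and $\delta>0$, two modules can have identical rates up to order $k$ while a series unit is lost with probability at most $\delta$ under one and at least $1-\delta$ under the other. Both can be clone modules and shared-evidence modules at once.*

*Proof.* (a) Take $k$ disjoint pairs, and independently make one uniformly chosen belief in each pair wrong. Then $K_k=1$. The unit lost when every pair contains an error is always lost, against probability $(3/4)^k$ under $\nu$.

(b) Take three beliefs. Select each of the three pairs independently with probability $r$, and let $X$ be the union of the selected pairs. This law is exchangeable. It is associated because it is an increasing function of independent variables. Set $q^2=m(\{1,2\})=r+(1-r)r^2$. For small $r$ we have $m_1\le2r\le q$. The majority vote is lost with probability $3r+O(r^2)$, which exceeds

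$$3q^2-2q^3=3r-2r^{3/2}+O(r^2).$$

The latter is both the loss probability under $\nu_q$ and the replay probability for the schedule $s_i(t)=t$.

(c) We match moments, as in approximate inclusion–exclusion [18]. Put mass $2^{-k}\binom{k+1}{l}$ at $l/(k+1)$, once over even $l$ and once over odd $l$ in $\{0,\dots,k+1\}$. These two laws of a number $p$ have equal moments up to order $k$, because the $(k+1)$st difference of a polynomial of degree $k$ vanishes.

Let $\Theta$ be the product of a Poisson($\lambda$) number of independent draws of $p$. Given $\Theta$, let each belief be wrong independently with probability $\Theta$. Each draw acts as a clue that corrects each belief with probability $1-p$, so by Poisson splitting this is also a shared-evidence module. The rates

$$m(S)=\exp\big(-\lambda(1-\mathbb E\,p^{|S|})\big)$$

agree for $|S|\le k$.

In the even case, $\Pr[\Theta>0]=e^{-\lambda2^{-k}}\le\delta$ for large $\lambda$. In the odd case, $\Theta>0$ almost surely, so $\Pr[X\ne\emptyset]\to1$ as $P\to\infty$. ∎

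> **Assumptions.** All bounds need a non-decreasing loss. Corollaries 1 and 2 use only a bound on the redundancy, while the two replays also need the cuts. Conditional association must hold jointly for the beliefs of a unit; the per-teammate checks in [1] do not establish it across teammates. As in [1], the cost of an error pattern is assumed not to depend on which module produced it.

## 7 Discussion

**Measure up to the redundancy.** Interaction order determines what an exact decision needs. Under conditional association, redundancy suffices for a guarantee. In practice, find how many beliefs it takes to lose a unit, measure joint error rates up to that size, and weight independent replays by them.

**The guarantee is one-sided.** By Proposition 2(c), any valid bound from rates of a fixed order is very pessimistic on some safe modules. Failing a certificate therefore does not show that a deployment is harmful, and direct measurement can still clear it.

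**Limitations and future work.** We have not proved Corollary 2 for arbitrary MTP₂ modules when $k\ge3$. For those modules, the available bounds are Theorems 1 and 2 and Corollary 1. We also leave open whether plain association suffices for Corollary 1 beyond the units of Proposition 1. We have not tested how conservative the bounds are on the data of [1].

## Appendix A. Proof of Theorem 2

**Setting.** Let $V_1,\dots,V_P$ be further uniform variables, with $X$ and all the $U_i,V_i$ independent. Put

$$X(s)=X\cup\{i:V_i\le s_i\},\qquad W_T(s)=\prod_{i\in T}\big(s_i+(1-s_i)\varepsilon_i\big).$$

Then $W_T(s)=\Pr[T\subseteq X(s)\mid X]$ and $Z_T(s)=\mathbb EW_T(s)$. For any array $\theta$ of thresholds in $[0,1]$, define

$$H(s,\theta)=\Pr\big[\text{some cut }T\text{ has }T\subseteq X(s)\text{ and }U_i\le\theta_{T,i}\text{ for all }i\in T\big].$$

Thus $H(\mathbf 0,\mathbf 1)=\mu(\text{lost})$, and $H(\mathbf 1,\theta)$ is the replay probability.

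*Proof.*

*Step 1: reweighting preserves conditional association.* This is a standard mixture argument; compare [19]. Suppose $\rho_0,\rho_1$ are associated and $\rho_1$ stochastically dominates $\rho_0$. Under $(1-\gamma)\rho_0+\gamma\rho_1$, two non-decreasing functions $f,g$ have covariance

$$(1-\gamma)\operatorname{Cov}_{\rho_0}(f,g)+\gamma\operatorname{Cov}_{\rho_1}(f,g)+\gamma(1-\gamma)(\rho_1f-\rho_0f)(\rho_1g-\rho_0g)\ge0.$$

Now reweight $\mu$ by $s_i+(1-s_i)\varepsilon_i$ and condition on $S\subseteq X$. The result is a mixture of $\mu(\cdot\mid S\subseteq X)$ and $\mu(\cdot\mid S\cup\{i\}\subseteq X)$. Both are associated, and association of the first implies that the second dominates it. So the reweighted law is conditionally associated. Repeating this, $\mu$ reweighted by any $W_T(s)$ is associated.

*Step 2: one cut.* Let $s'$ be obtained from $s$ by raising $s_j$. For $T\ni j$, put $\rho_T=Z_T(s)/Z_T(s')$. Let $D$ be a decreasing event of $X(s)\setminus\{j\}$, which equals $X(s')\setminus\{j\}$. We claim that

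$$\Pr[T\subseteq X(s),\,D]\le\rho_T\Pr[T\subseteq X(s'),\,D].\tag{3}$$

Let $d(X)$ be the probability, given $X$, that $D$ holds after all beliefs in $T$ are set to wrong. It is non-increasing in $X$. Since the $V_i$ are independent, the two probabilities in (3) are $\mathbb E[W_T(s)d]$ and $\mathbb E[W_T(s')d]$.

We have $W_T(s)=W_T(s')\,r(X)$, where $r=1$ if $j\in X$ and $r=s_j/s'_j$ otherwise. The function $r$ is non-decreasing. Under $\mu$ reweighted by $W_T(s')$, it has mean $\rho_T$, and by Step 1 its covariance with $d$ is nonpositive. This is (3).

*Step 3: all cuts.* Set $\theta'_{T,j}=\rho_T\theta_{T,j}$ for $T\ni j$, and leave the other thresholds unchanged. We claim that $H(s,\theta)\le H(s',\theta')$.

Condition on $(U_i)_{i\ne j}$ and keep the cuts with $U_i\le\theta_{T,i}$ for all $i\in T\setminus\{j\}$. Let $F$ be the event that $X(s)$ contains a remaining cut without $j$. List the remaining cuts containing $j$ in non-increasing order of $\theta_{T,j}$. Let $D_T$ be the event that $F$ fails and no earlier cut $T'$ has $T'\setminus\{j\}\subseteq X(s)$. This is a decreasing event of $X(s)\setminus\{j\}$.

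Among the cuts containing $j$ that lie in $X(s)$, the first has the largest threshold. So the conditional value of $H(s,\theta)$ is

$$\Pr[F]+\sum_{T\ni j}\theta_{T,j}\Pr[T\subseteq X(s),\,D_T].$$

By (3), this is at most

$$\Pr[F]+\sum_{T\ni j}\Pr[T\subseteq X(s'),\;D_T,\;U_j\le\theta'_{T,j}].$$

These events are disjoint, and each implies the event defining $H(s',\theta')$. Averaging over $(U_i)_{i\ne j}$ proves the claim.

*Step 4: the schedule.* Iterating Step 3 proves the theorem for staircase schedules, which raise one coordinate at a time in finitely many steps. Approximate a general schedule by staircases through finer and finer partitions of it.

Each $Z_T$ is a polynomial bounded below by $m(T)>0$ on the cube, so $\partial_j\log Z_T$ is uniformly continuous. Each coordinate of the schedule has total variation one. The staircase thresholds therefore converge to $\theta_{T,j}$. Finally, $H(\mathbf 1,\theta)$ is continuous in $\theta$. ∎

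## Appendix B. Proof of Theorem 3

*Proof.*

*Step 1: reduction to one group.* Replace the groups by independent errors one at a time. Given the errors outside a group $\Gamma$, the unit is either already lost or is a unit on $\Gamma$ whose cuts have the form $T\cap\Gamma$. The hypotheses pass to these cuts. It therefore suffices to treat a single group.

*Step 2: shared evidence.* Let $A$ be the set of patterns on which the unit is lost. For $t\in[0,1]$, let $X_t$ come from the original clues at rates $t\lambda_c$, together with a private clue for each belief $i$ at rate $(1-t)\log(1/q_i)$. Then $X_0\sim\nu_q$ and $X_1\sim\mu$. Put $\varphi(t)=\Pr[X_t\in A]$.

Consider one clue with set $R$ and rate $\lambda$, and let $X'$ be the errors left by all the other clues. The loss probability is

$$e^{-\lambda}\Pr[X'\in A]+(1-e^{-\lambda})\Pr[X'\setminus R\in A].$$

Its derivative in $\lambda$ is $-e^{-\lambda}\Pr[X'\in A,\ X'\setminus R\notin A]$, which equals $-\Pr[X_t\in A,\ X_t\setminus R\notin A]$.

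For $x\in A$, let $I(x)$ be the intersection of all cuts contained in $x$. Then $x\setminus\{i\}\notin A$ exactly when $i\in I(x)$. Also $x\setminus R\notin A$ whenever $R$ meets $I(x)$. Writing $I=I(X_t)$, the chain rule and (2) give

$$\varphi'(t)\le\mathbb E\Big[\mathbf 1_A(X_t)\Big(\sum_{i\in I}\log\frac1{q_i}-\sum_{c:\,R_c\cap I\ne\emptyset}\lambda_c\Big)\Big]=\mathbb E\Big[\mathbf 1_A(X_t)\log\frac{m(I)}{q^I}\Big].$$

The set $I$ lies in a cut, so the right side is at most zero. Hence $\varphi(1)\le\varphi(0)$.

*Step 3: cuts of at most two beliefs.* Discard beliefs that lie in no cut. Replace $\mu$ by $(1-\gamma)\mu+\gamma\delta_\emptyset$, and let $\gamma\downarrow0$ at the end. This law is associated by the mixture argument in Appendix A, and its conditional laws given nonempty $S\subseteq X$ are unchanged. We may therefore assume that

$$r_i=\frac{m_i}{q_i}\in(0,1),\qquad r_{ij}=\frac{m(\{i,j\})}{q_iq_j}\in(0,1)\quad\text{for every cut }\{i,j\}.$$

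Put $\alpha_i=-\log r_i>0$ and $y_i(t)=e^{\alpha_i(t-1)}$, so that $y_i(0)=r_i$. Define a schedule on $t\in[0,\infty]$ by

$$\frac{s_i}{1-s_i}=q_i\,(y_i-r_i).$$

A singleton cut has threshold $m_i\le q_i$. For a cut $\{i,j\}$, expanding the definition gives

$$Z_{\{i,j\}}=(1-s_i)(1-s_j)\,q_iq_j\,N,\qquad N=y_iy_j+r_{ij}-r_ir_j,\qquad N(0)=r_{ij}.$$

Let $\omega=\alpha_i/(\alpha_i+\alpha_j)$. Along the schedule, $y_j\,dy_i=\omega\,dN$. Hence

$$\partial_i\log Z_{\{i,j\}}\,ds_i=d\log(1-s_i)+\omega\,d\log N,$$

and so

$$\frac1{\theta_{\{i,j\},i}}=\lim_{t\to\infty}(1-s_i)\Big(\frac{N}{r_{ij}}\Big)^{\omega}.$$

Now $(y_iy_j)^\omega=y_i$ for all $t$. As $t\to\infty$, we have $N/(y_iy_j)\to1$ and $(1-s_i)y_i\to1/q_i$. Therefore

$$\theta_{\{i,j\},i}=q_i\,r_{ij}^{\,\omega}\le q_i.$$

Under this one schedule, every threshold at belief $i$ is at most $q_i$. The replay event then implies that $\{i:U_i\le q_i\}$ contains a cut. That set has law $\nu_q$, so Theorem 2 gives the conclusion.

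*Step 4: exchangeable groups.* Use the schedule $s_i(t)=t$. By symmetry, the thresholds of a cut $T$ are equal. Their product is $m(T)$, so each equals $m(T)^{1/|T|}\le q_i$. Theorem 2 again gives the conclusion. ∎
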